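\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\xbar}{\overline{x}}
\newcommand{\tbar}{\bar{\tau}}

\title{Ratio Consensus with HARQ Feedback over Strongly Connected Digraphs:
A Short Proof of Almost-Sure Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the HARQ ratio-consensus algorithm of Makridis, Hadjicostis, and
Charalambous, in which an undecoded packet is retransmitted a bounded number
of times and its content is then returned to the sender. They proved that, on
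a strongly connected digraph, every node converges almost surely to the exact
average, provided that each transmission succeeds with conditional probability
bounded away from zero. We give a shorter, self-contained proof under the same
hypotheses. It follows the largest deviation from the average among the nodes
and the unsettled packets. This quantity never increases, and a single
triangle inequality shows that it shrinks by a fixed factor during any $n$
consecutive error-free slots, where $n$ is the number of nodes. The proof needs
no virtual nodes, no quantitative bound on the denominators of the ratios, and
no separate identification of the limit. It also gives a geometric bound on the
expected error with improved constants.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many distributed algorithms require the agents of a network to learn the mean
of values that they hold separately. When links are directed, the usual method
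is \emph{push-sum}, or \emph{ratio consensus}~\cite{kempe,benezit}. Each agent
repeatedly shares a numerator and a denominator with its neighbors and uses
their quotient as its estimate. The limit is exact because both network totals
are conserved, so delayed and lost packets require care.

Hadjicostis and Charalambous~\cite{delays} treated bounded delays, and
Hadjicostis \emph{et al.}~\cite{running} treated packet losses by exchanging
running sums. Makridis, Hadjicostis, and Charalambous~\cite{source} handled both
effects with Hybrid Automatic Repeat reQuest (HARQ) feedback. Their main theorem
states that the resulting algorithm, HARQ-RC, converges almost surely to the
average if the digraph is strongly connected, the retransmission limit is
finite, and the conditional probability of decoding is bounded away from zero.
Their proof builds a larger digraph with virtual nodes and shows that it
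reproduces the algorithm. It then controls the range of the ratios at the
nonempty nodes of that digraph, contracts this range by means of a node with a
large denominator, and finally identifies the random common limit with the
average. We know of no simpler proof of this theorem in the literature.

Other analyses of randomized push-sum follow one of two routes. The first is to
contract the range of the ratios, as Gerencs\'er and Hendrickx~\cite{failures}
did, also through a node of large denominator. This yields agreement but does
not by itself determine the limit. The second is to prove that long matrix
products mix and, separately, that the denominators do not become too small.
B\'en\'ezit \emph{et al.}~\cite{benezit} and Rezaienia \emph{et
al.}~\cite{rezaienia} combine these two facts with a monotone error bound.
Analyses of the rate~\cite{iutzeler,tight,markovian} are divided in a similar
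way, and Gerencs\'er and Szemer\'edi~\cite{allowable} have extended them to
networks with virtual nodes. These rate results assume stationarity, which the
theorem of~\cite{source} does not.

The proof given here compares the centered numerator $x-\xbar y$, where $\xbar$
is the average, directly with the denominator $y$, one coordinate at a time.
Since the centered numerators sum to zero, a positive matrix must cancel a fixed
fraction of them in \emph{every} coordinate, whereas nothing cancels in $y$. The
contributions are the following.

\begin{itemize}
\item We prove the theorem of~\cite{source} under its original hypotheses. The
whole argument consists of Proposition~\ref{prop:invariants} and
Appendix~\ref{app:proof}, and it invokes no result on consensus or Markov
chains. The augmented digraph is not needed, and the single
inequality~\eqref{eq:key} replaces both the contraction of the range and the
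identification of the limit.
\item Under the same hypotheses, the argument recovers the expected-error,
high-probability, and consensus-time bounds of~\cite{source}, with better
constants.
\item We show that almost-sure convergence persists when the reliability
condition is imposed only on first transmissions, conditioned on earlier slots.
Errors within one slot may then be arbitrarily dependent.
\end{itemize}

The individual ingredients are known. We retain from~\cite{source} the use of
error-free blocks and the way their probability is turned into rate bounds.
Conservation of mass and monotonicity of the extreme ratios are
standard~\cite{kempe,benezit,failures}. The centered vector is used
in~\cite{iutzeler,markovian}, where its norm is estimated separately from the
denominators. Subtracting a constant from a positive matrix that acts on a
zero-sum vector is Doeblin's device; see~\cite[Chapter~2]{stroock}. The
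simplification comes from applying this device coordinatewise, relative to $y$,
and on the original network.

Section~\ref{sec:background} fixes the notation, and
Section~\ref{sec:harq} recalls the algorithm. Section~\ref{sec:analysis}
introduces the centered mass and states the theorem, and
Section~\ref{sec:conclusions} concludes. The theorem is proved in
Appendix~\ref{app:proof}. Appendices~\ref{app:rate} and~\ref{app:dependent}
contain the additional results, on which that proof does not depend.

\section{Background}\label{sec:background}

\subsection{Notation}
We write $\one$ for the vector of $n$ ones and $\|\cdot\|_\infty$ for the
maximum norm. A matrix is column-stochastic if it is nonnegative and each of its
columns sums to one. Time is discrete, and \emph{slot} $k\ge0$ leads from time
$k$ to time $k+1$. The $\sigma$-algebra generated by the decoding outcomes in
slots $0,\dots,k-1$ is $\mathcal F_k$.

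\subsection{Graph Theory}
The network is a strongly connected digraph
$\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes $v_1,\dots,v_n$ and $m$
links between distinct nodes. The link from $v_j$ to $v_l$ is
$\varepsilon_{lj}$, and $d_j^+$ is the out-degree of $v_j$. The weights
\begin{equation}\label{eq:weights}
p_{lj}\triangleq
\begin{cases}
1/(1+d_j^+), & \text{if } l=j \text{ or } \varepsilon_{lj}\in\mathcal E,\\
0, & \text{otherwise},
\end{cases}
\end{equation}
form a column-stochastic matrix $P$. Its least positive entry is
$\xi\triangleq\min_j 1/(1+d_j^+)$.

\subsection{Problem Setup}
Node $v_j$ holds a pair $(x_j[k],y_j[k])$, where $x_j[0]\in\mathbb R$ is given
and $y_j[0]=1$. Its estimate is $z_j[k]\triangleq x_j[k]/y_j[k]$, and the target
is
\[
\xbar\triangleq\frac1n\sum_{j=1}^n x_j[0].
\]
Over reliable links, ratio consensus is the iteration $x[k+1]=Px[k]$,
$y[k+1]=Py[k]$.

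\section{Ratio Consensus with HARQ Feedback}\label{sec:harq}

This section restates the protocol of~\cite{source}. As in that paper, nodes
know their out-degrees, and acknowledgements arrive without error within the
slot.

\subsection{Retransmission Model}
Fix a retransmission limit $0\le\tbar<\infty$. In every slot $h$, one fresh
packet is created on each link. It is transmitted in slots $h,h+1,\dots$ until it
is decoded or its attempt in slot $h+\tbar$ fails. In the first case we say that
it \emph{settles} at the receiver, in the slot in which it is decoded. In the
second case it is dropped, and it settles at the sender in slot $h+\tbar$.

A packet is \emph{pending} at time $k$ if it was created before slot $k$ and has
not settled before slot $k$. At most $m\tbar$ packets are pending at time $k$,
and all of them are transmitted in slot $k$.

\subsection{The HARQ-RC Algorithm}
The packet $a$ created on $\varepsilon_{lj}$ in slot $h$ carries the pair
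$(x_a,y_a)=p_{lj}\,(x_j[h],y_j[h])$. Each node keeps its own share and adds the
packets that settle at it:
\begin{equation}\label{eq:update}
\big(x_j[k+1],\,y_j[k+1]\big)
=p_{jj}\big(x_j[k],\,y_j[k]\big)
+\sum_{\substack{a\text{ settles at }v_j\\ \text{in slot }k}}(x_a,y_a).
\end{equation}
This is the update of~\cite[Algorithm~1]{source}, with its sum over decoded
incoming packets and its sum over dropped outgoing packets written as one. By
induction, every node and every packet has a positive $y$-value.

\section{Convergence Analysis}\label{sec:analysis}

We first record two facts that hold for every sequence of decoding outcomes. We
then state the reliability assumption and the theorem.

\subsection{Centered Mass Representation}
The \emph{holders} at time $k$ are the nodes and the pending packets. For a
holder $a$ with pair $(x_a[k],y_a[k])$, define the \emph{centered mass}
$w_a[k]\triangleq x_a[k]-\xbar\,y_a[k]$, and put
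\begin{equation}\label{eq:Delta}
\Delta[k]\triangleq\max_{\text{holders }a}\frac{|w_a[k]|}{y_a[k]}.
\end{equation}
At a node, $w_j[k]/y_j[k]=z_j[k]-\xbar$. Hence
$\|z[k]-\xbar\one\|_\infty\le\Delta[k]$, with equality at $k=0$.

\begin{prop}[Conservation and monotonicity]\label{prop:invariants}
For every $k\ge0$, the centered masses of the holders at time $k$ sum to zero,
and $\Delta[k+1]\le\Delta[k]$.
\end{prop}

\begin{proof}
The sum is zero at time $0$ by the definition of $\xbar$. In slot $k$, each node
splits its pair $(w,y)$ into equal shares, one for itself and one for each fresh
packet. Each packet then either stays pending or is added to exactly one node.
Splitting and adding preserve the sum of the $w$-values. They also preserve the
inequality $|w|\le\Delta[k]\,y$, which all holders satisfy at time $k$.
\end{proof}

\subsection{Main Convergence Result}
List all transmission attempts slot by slot, taking those within a slot in a
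fixed order.

\begin{assumption}[Conditional reliability]\label{ass:reliability}
There is a constant $p_{\min}>0$ such that each attempt is decoded with
probability at least $p_{\min}$, given the outcomes of all earlier attempts in
the list.
\end{assumption}

This is Assumption~1 of~\cite{source}, in the form in which it is used in
Appendix~A of that paper. It requires neither independence nor stationarity.
For example, it holds with $p_{\min}=1-\max q_{lj}$ if distinct packets behave
independently and the $r$th retransmission on $\varepsilon_{lj}$ fails with
conditional probability $q_{lj}\lambda^r$, where $r\ge0$, $0\le q_{lj}<1$, and
$0<\lambda\le1$.

\begin{thm}\label{thm:main}
Let $\mathcal G$ be strongly connected, let $\tbar<\infty$, and let
Assumption~\ref{ass:reliability} hold. Then, for every $x[0]\in\mathbb R^n$, the
HARQ-RC estimates satisfy
\begin{equation}\label{eq:as}
\PP\Big(\lim_{k\to\infty}z_j[k]=\xbar\ \text{ for all }v_j\in\mathcal V\Big)=1.
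\end{equation}
Moreover, with $\gamma\triangleq\xi^{n-1}$ and
$\eta\triangleq p_{\min}^{\,m(\tbar+n)}$, for every $k\ge0$,
\begin{equation}\label{eq:rate}
\EE\big\{\|z[k]-\xbar\one\|_\infty\big\}
\le\EE\{\Delta[k]\}
\le(1-\eta\gamma)^{\lfloor k/n\rfloor}\Delta[0].
\end{equation}
\end{thm}

Statement~\eqref{eq:as} is Theorem~1 of~\cite{source}. In
Appendix~\ref{app:proof} we obtain both statements by showing that $n$
consecutive error-free slots multiply $\Delta$ by at most $1-\gamma$, and that
such a run begins at any given time with conditional probability at least
$\eta$.

\section{Conclusions and Future Directions}\label{sec:conclusions}

\subsection{Conclusions}
Under strong connectivity, a finite retransmission limit, and conditional
reliability, the convergence of HARQ-RC follows from one monotone quantity and
one inequality. Because the error is measured from the average, agreement and
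exactness are proved together. Because it is measured relative to $y$, the sizes
of the denominators play no role.

\subsection{Future Directions}
The bound~\eqref{eq:rate} credits no progress to a block that contains an error,
so it remains very conservative. It would be useful to have a comparably short
argument whose rate reflects the gain from HARQ combining, since this could guide
the choice of $\tbar$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Let $G_k$ be the event that every attempt in slots $k,\dots,k+n-1$ is decoded.

\subsection{Contraction over an Error-Free Block}\label{app:contraction}
Put $Q\triangleq P^{n-1}$. Any node reaches any other in at most $n-1$ steps and
can then wait there, and each step or wait has weight at least $\xi$. Since $Q$ is
also column-stochastic, $\gamma\le Q_{ji}\le1$ for all $i,j$. Therefore
\begin{equation}\label{eq:entries}
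0\le Q_{ji}-\gamma\le(1-\gamma)\,Q_{ji}.
\end{equation}

Suppose that $G_k$ occurs. An error-free slot delivers all fresh and all pending
packets, so the nodes are the only holders at times $k+1,\dots,k+n$. Write
$t=k+1$. By~\eqref{eq:update}, $w[k+n]=Qw[t]$ and $y[k+n]=Qy[t]$. By
Proposition~\ref{prop:invariants}, $\sum_i w_i[t]=0$ and
$|w_i[t]|\le\Delta[k]\,y_i[t]$. Thus, for every node $v_j$,
\begin{equation}\label{eq:key}
\begin{aligned}
\big|w_j[k+n]\big|
&=\Big|\sum_{i}(Q_{ji}-\gamma)\,w_i[t]\Big|\\
&\le(1-\gamma)\,\Delta[k]\sum_i Q_{ji}\,y_i[t]
=(1-\gamma)\,\Delta[k]\,y_j[k+n].
\end{aligned}
\end{equation}
That is, $\Delta[k+n]\le(1-\gamma)\Delta[k]$ on $G_k$.

\subsection{Almost-Sure Convergence}\label{app:as}
The event $G_k$ asks for one success for each of the at most $m\tbar$ packets
pending at time $k$, and one for each of the $mn$ fresh packets. By
Assumption~\ref{ass:reliability} and the chain rule,
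$\PP(G_k\mid\mathcal F_k)\ge\eta$. Since $\Delta[k]$ is
$\mathcal F_k$-measurable and $\Delta$ never increases,
\[
\EE\{\Delta[k+n]\mid\mathcal F_k\}\le(1-\eta\gamma)\,\Delta[k].
\]
Iteration and monotonicity give~\eqref{eq:rate}. The nonincreasing sequence
$\Delta[k]$ has a nonnegative limit, whose expectation is zero
by~\eqref{eq:rate}. Hence $\Delta[k]\to0$ almost surely, which
gives~\eqref{eq:as}.\qed

\section{Convergence Rate}\label{app:rate}

The other performance bounds follow by the same steps as
in~\cite[Appendix~B]{source}.

\begin{cor}[Error probability and consensus time]\label{cor:time}
Under the hypotheses of Theorem~\ref{thm:main}, let $0<\epsilon<\Delta[0]$, and
let $T_\epsilon$ be the first time from which
$\|z[k]-\xbar\one\|_\infty\le\epsilon$ holds forever. Then, for all $k\ge0$,
\[
\PP(T_\epsilon>k)\le\frac{\Delta[0]}{\epsilon}\,
(1-\eta\gamma)^{\lfloor k/n\rfloor},
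\qquad
\EE\{T_\epsilon\}\le\frac n\eta
\left\lceil\frac{\log(\Delta[0]/\epsilon)}{-\log(1-\gamma)}\right\rceil .
\]
\end{cor}

\begin{proof}
If $T_\epsilon>k$, then $\Delta[k]>\epsilon$. The first bound therefore follows
from~\eqref{eq:rate} and Markov's inequality. For the second, divide time into
blocks of $n$ slots, and let $r$ be the displayed ceiling. After $r$ error-free
blocks, $\Delta\le(1-\gamma)^r\Delta[0]\le\epsilon$. Each wait for the next
error-free block, counting that block, exceeds $u$ blocks with probability at most
$(1-\eta)^u$. Its mean is thus at most $1/\eta$ blocks.
\end{proof}

\begin{rem}[Comparison of constants]
The bounds in~\cite{source} have the same form, with block length $\tbar+n-1$ in
place of $n$, probability $p_{\min}^{\,m(\tbar+1)(\tbar+n-1)}$ in place of $\eta$,
gain $\gamma/n$ in place of $\gamma$, and the range of $x[0]$, which is at least
$\Delta[0]$, in place of $\Delta[0]$. For $\tbar\ge1$, each of our four constants
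is at least as good, and the gain is $n$ times larger. For $\tbar=0$, no packet is
ever pending, so the first slot of each block can be omitted in
Appendix~\ref{app:proof}. This gives block length $n-1$ and probability
$p_{\min}^{\,m(n-1)}$, and the same comparison holds.
\end{rem}

\section{Dependent Errors within a Slot}\label{app:dependent}

Assumption~\ref{ass:reliability} conditions on earlier attempts in the same slot.
If one conditions only on earlier slots, error-free slots may never occur. For
example, a fair coin could decide in each slot which of two links fails. The
computation~\eqref{eq:key} covers this case too, once it is applied to all
holders. We ask for one success per slot along spanning trees, an idea used for
the broadcast event in~\cite[Section~4.1]{failures}.

\begin{prop}[Reliability of first attempts suffices]\label{prop:dependent}
Let $\mathcal G$ be strongly connected and $\tbar<\infty$. Suppose that, for every
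link and every $k$, the packet created on that link in slot $k$ is decoded in slot
$k$ with probability at least $p_{\min}>0$ given $\mathcal F_k$.
Then~\eqref{eq:as} holds.
\end{prop}

\begin{proof}
Fix a root node. List the links of a spanning tree directed toward the root, in
order of decreasing depth. Follow them with the links of a spanning tree directed
away from the root, in order of increasing depth. This list
$\ell_0,\dots,\ell_{T-1}$, where $T=2n-2$, contains as a subsequence a walk from
any node to any other.

Put $L=T+2\tbar$. Let $G'_k$ be the event that, for each $0\le r<T$, the packet
created on $\ell_r$ in slot $k+\tbar+r$ is decoded at its first attempt. These
slots are distinct, so $\PP(G'_k\mid\mathcal F_k)\ge p_{\min}^T$.

Fix decoding outcomes in $G'_k$. Each slot maps the pairs of the old holders to
those of the new holders by a rectangular column-stochastic matrix whose positive
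entries are at least $\xi$. Let $Q$ now be the product of these matrices over
slots $k,\dots,k+L-1$. We claim that $Q_{ba}\ge\xi^L$ for every holder $a$ at time
$k$ and every holder $b$ at time $k+L$. It suffices to exhibit one route from $a$
to $b$.

The holder $a$ is either a node $v_i$ or a packet that has settled at some node
$v_i$ by time $k+\tbar$. The holder $b$ is either a node $v_j$ or a packet created
by some node $v_j$ in a slot $h\ge k+L-\tbar=k+\tbar+T$. Between times $k+\tbar$
and $k+\tbar+T$, the prescribed successes provide a route from $v_i$ to $v_j$,
because a route can wait at any node through the share that the node keeps. The
route then waits at $v_j$ and, if $b$ is a packet, enters $b$ in slot $h$. This
proves the claim.

Hence~\eqref{eq:entries} holds with $\xi^L$ in place of $\gamma$. By
Proposition~\ref{prop:invariants}, the computation~\eqref{eq:key} applies with the
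sum taken over the holders at time $k$. It gives
$\Delta[k+L]\le(1-\xi^L)\Delta[k]$ on $G'_k$. Therefore
$\EE\{\Delta[k+L]\}\le(1-p_{\min}^T\xi^L)\,\EE\{\Delta[k]\}$, and $\Delta[k]\to0$
almost surely, as in Appendix~\ref{app:as}.
\end{proof}

\end{document}
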